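# Sharp simultaneous estimation of linear functionals with random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharp confidence band for a Hölder regression function $f$ gives simultaneous intervals for its increments, its second differences and all integrals $\int f\,d\nu$. These intervals are in general too long. For an arbitrary family of signed measures $\nu$ of bounded mass, we find the minimax simultaneous error up to $o((\log n/n)^{s/(2s+1)})$. It is the expected value of an optimal recovery problem whose local noise budgets are independent exponential variables. It is attained by linear estimators which do not use the design density, and whose construction rests on the Park–Pham theorem on expectation thresholds. For affine families of contrasts the answer is explicit: the sharp spatially dependent rate is a maximum over a matroid polytope.

## 1. Introduction & main results

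### 1.1. The model

The data are
$$Y_i=f(X_i)+\xi_i,\qquad 1\le i\le n,$$
where the $X_i$ have density $\mu$ on $[0,1]$, the $\xi_i$ are $N(0,\sigma^2)$, and all these variables are independent. Let $s,L,Q>0$ and let $k$ be the largest integer smaller than $s$. The class $\Sigma(s,L)$ is defined by $|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{s-k}$, and $f$ belongs to $\Sigma=\{f\in\Sigma(s,L):\|f\|_\infty\le Q\}$.

**Assumption D.** For some $q>0$, we have $q\le\mu\le1/q$.

Put $\tau=s/(2s+1)$, $\psi_n=(\log n/n)^\tau$ and
$$r_{n,\mu}(x)=\psi_n\,\mu(x)^{-\tau},\qquad P=\varphi_s(0)L^{1/(2s+1)}\Big(\frac{2\sigma^2}{2s+1}\Big)^\tau,$$
where $\varphi_s$ is the extremal function of optimal recovery (see the appendix).

### 1.2. Methodology

Gaïffas (2005) proposes a band of half-width about $P\,r_{n,\mu}(x)$. He shows that it cannot be narrowed by restricting attention to a fixed subinterval, that is, to a subfamily of Dirac masses. We ask what happens for other families of measures, for instance those which compare $f$ at places with different amounts of data.

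Let $\mathcal N=\mathcal N_n$ be any nonempty family of signed measures on $[0,1]$ of total variation at most $1$. By homogeneity, any other fixed bound would do. We write $\nu(f)=\int f\,d\nu$. An estimator is a collection of statistics $T=(T_\nu)_{\nu\in\mathcal N}$, and we set
$$\mathcal E(T,f)=\sup_{\nu\in\mathcal N}|T_\nu-\nu(f)|,\qquad \|f\|_{\mathcal N}=\sup_{\nu\in\mathcal N}|\nu(f)|.$$
Spatially dependent normalisations can be absorbed in the measures. Every seminorm on $C[0,1]$ dominated by the sup norm is of the form $\|\cdot\|_{\mathcal N}$. We leave measurability aside, since $\Sigma$ is compact and $\mathcal N$ can be replaced by a finite family with an arbitrarily small error.

### 1.3. Upper and lower bounds

Divide $[0,1]$ into $N=\lceil(n/\log n)^{1/(2s+1)}\rceil$ cells $B_1,\dots,B_N$ of equal length. Let $\zeta_1,\dots,\zeta_N$ be independent standard exponential variables, and define
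$$W_n=\mathbb E\,\sup\Big\{\|\varphi\|_{\mathcal N}:\ \varphi\in\Sigma(s,L),\ \ \frac{n}{2\sigma^2}\int_{B_j}\varphi^2\mu\le\zeta_j\ \text{ for all } j\Big\}.\tag{1.1}$$
We shall see that $W_n=O(\psi_n)$.

**Theorem 1** (Upper bound). *Under assumption D, for any sequence of families and any $b>0$, the estimator $\widehat T$ of section 3 satisfies*
$$\sup_{f\in\Sigma}\mathbb E_f\big(\mathcal E(\widehat T,f)-W_n\big)_+^b=o(\psi_n^b).$$
*This estimator is linear in $(Y_1,\dots,Y_n)$ and does not use $\mu$.*

**Theorem 2** (Lower bound). *Under assumption D, for any sequence of families and any $\delta>0$,*
$$\inf_T\sup_{f\in\Sigma}\mathbb P_f\{\mathcal E(T,f)\ge W_n-\delta\psi_n\}\to1.$$

Let $w\ge0$ be a continuous nondecreasing loss of polynomial growth. The two theorems give
$$\inf_T\sup_{f\in\Sigma}\mathbb E_f\,w\big(\mathcal E(T,f)/\psi_n\big)=w(W_n/\psi_n)+o(1).\tag{1.2}$$

### 1.4. Simultaneous confidence intervals

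**Proposition 1.** *There is a half-width $\widehat H$, computed from the design points, such that for $n\ge n_0(s,\sigma)$, every $f\in\Sigma$ and every design $X=(X_1,\dots,X_n)$,*
$$\mathbb P_f\big\{|\widehat T_\nu-\nu(f)|\le\widehat H\text{ for all }\nu\in\mathcal N\ \big|\ X\big\}\ge1-e^{-\sqrt{\log n}/(3\sigma)}.$$
*Under assumption D, $\mathbb E(\widehat H-W_n)_+^b=o(\psi_n^b)$ for all $b>0$.*

Conversely, take any confidence set $\mathcal C$ of level $1-\alpha$ over $\Sigma$, and apply theorem 2 to the midpoints of the ranges $\nu(\mathcal C)$. For some $f$, the $\|\cdot\|_{\mathcal N}$-diameter of $\mathcal C$ is at least $2(W_n-\delta\psi_n)$ with probability at least $1-\alpha-o(1)$. Thus $2W_n+o(\psi_n)$ is the best diameter of an honest confidence set, in every seminorm dominated by the sup norm.

### 1.5. Explicit rates

Let $\Theta\subset\mathbb R^d$ be compact with nonempty interior. Let $t_1,\dots,t_m$ be nonconstant affine functions whose values at each $\theta\in\Theta$ are distinct points of $(0,1)$. For nonzero $c_1,\dots,c_m$, consider the contrasts
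$$\Lambda_\theta f=\sum_{a=1}^mc_af(t_a(\theta)).$$
For $A\subset\{1,\dots,m\}$, let $\operatorname{rk}(A)$ be the rank of the linear parts of $(t_a)_{a\in A}$. Define
$$\Gamma=\Big\{\gamma\in\mathbb R_+^m:\sum_{a\in A}\gamma_a\le\operatorname{rk}(A)\text{ for all }A\Big\},\qquad \rho_n(\theta)=\max_{\gamma\in\Gamma}\sum_{a=1}^m|c_a|\,\gamma_a^\tau\,r_{n,\mu}(t_a(\theta)).$$

**Theorem 3** (Contrasts). *Let $\mu$ be positive and continuous. Let $\Theta_n\subset\Theta$ be a ball of radius $n^{-\varepsilon/(2s+1)+o(1)}$ with $0\le\varepsilon<1$, or let $\Theta_n=\Theta$ and $\varepsilon=0$. Then*
$$\lim_n\ \inf_T\sup_{f\in\Sigma}\mathbb E_f\,w\Big(\sup_{\theta\in\Theta_n}\rho_n(\theta)^{-1}|T_\theta-\Lambda_\theta f|\Big)=w\big((1-\varepsilon)^\tau P\big).$$

So the half-width $P\rho_n(\theta)$ is attainable and cannot be improved on any fixed ball. It equals the half-width $P\sum_a|c_a|r_{n,\mu}(t_a(\theta))$ given by the band if and only if the linear parts of the $t_a$ are independent.

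Formula (1.1) can also be evaluated for diffuse measures.

**Proposition 2.** *Let $\mu$ be positive and continuous, and let $\|\cdot\|_{\mathcal N}$ be the norm of $L^{p_n}[0,1]$, where $p_n\sim\beta\log n/(2s+1)$ and $\beta>0$. Then*
$$W_n\sim P\,\max_xr_{n,\mu}(x)\,\max_{0\le\gamma\le1}\gamma^\tau e^{-\gamma/\beta}.$$

### 1.6. Outline

Section 2 contains examples and a comparison with earlier work. The estimator is built in section 3, and sections 4 to 6 contain the proofs. The results that we quote are stated in the appendix.

## 2. Discussion

### 2.1. Motivation

A band is often used to read off differences. It protects against the worst error at every point at once. But the places where the noise is largest are rare, and a given family of contrasts may be too thin to meet several of them together. The exact gain depends on the geometry of the family and on the amount of data at each point involved.

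### 2.2. Literature

The sharp sup norm constant was found by Korostelev (1993) for $s\le1$, and by Donoho (1994a) for all $s$ in white noise. Random design was treated by Bertin (2004), and spatially dependent rates by Gaïffas (2005). All these results concern families of point evaluations. For a single linear functional, optimal recovery yields nearly minimax estimators and intervals; see Donoho (1994b) and Armstrong and Kolesár (2018). We know of no earlier sharp constant for a general family, or even for increments at a fixed lag.

The upper bound requires a convex set of large probability inside a given nonconvex one. This resembles Talagrand's convexity problem, solved by Hua, Song and Tudose (2026). The link between that problem and covers by small sets is due to Talagrand; see Talagrand (2010). The convexity problem allows the loss of a universal factor, whereas a sharp constant allows only $1+o(1)$. We obtain this precision from the conjecture of Kahn and Kalai (2007), proved by Park and Pham (2024). Their theorem loses a logarithmic factor in a probability, which does not affect large deviation exponents.

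The lower bound starts from a product of bumps, as in Korostelev (1993). It uses a one-coordinate-at-a-time comparison modelled on McDiarmid (1980).

### 2.3. About theorems 1 and 2

No continuity of $\mu$ is needed. The measures may charge the boundary, and their supports may have any size. The results have the following limits.

- The error in (1.2) is additive. When $W_n=o(\psi_n)$, as for a single functional, we only learn that the risk is $o(\psi_n)$.
- The $T_\nu$ are not required to be of the form $\nu(\widehat f)$. Under that requirement we only locate the risk between $W_n$ and $2W_n$, up to $o(\psi_n)$, by minimising $\mathcal E(\widehat T,\cdot)$ over $\Sigma$.
- The estimator uses $s,L,Q,\sigma$, and we do not claim that it can be computed efficiently.

### 2.4. About theorem 3

Write $r=r_{n,\mu}$ and $\kappa=(2s+1)/(s+1)$.

*Point values.* On an interior interval of length $n^{-\varepsilon/(2s+1)+o(1)}$, the exact constant is $(1-\varepsilon)^\tau P$. Theorem 2 of Gaïffas (2005) gives the smaller lower bound $(1-\varepsilon)P$.

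*Differences.* For $f(x)-f(y)$ with both points free, the rate is $r(x)+r(y)$. For $f(x+h)-f(x)$ with $h$ fixed, it is
$$\big(r(x)^\kappa+r(x+h)^\kappa\big)^{1/\kappa}.$$
With $s=1$ and a uniform design, the factor $2$ becomes $2^{2/3}$.

*Second differences.* Consider $f(x-y)-2f(x)+f(x+y)$ with $x,y$ free. Let $a_1\ge a_2\ge a_3$ be the ordered values of $r(x-y)$, $2r(x)$ and $r(x+y)$. The rate is
$$2^\tau(a_1^\kappa+a_2^\kappa+a_3^\kappa)^{1/\kappa}\quad\text{if }a_1^\kappa\le a_2^\kappa+a_3^\kappa,\qquad a_1+(a_2^\kappa+a_3^\kappa)^{1/\kappa}\quad\text{otherwise}.$$
The first regime occurs only with inhomogeneous data.

## 3. Construction of an estimator

From now on we multiply abscissas by $N$ and ordinates by $N^s\sim\psi_n^{-1}$, keeping the same letters. The cells become $B_j=[j-1,j)$, the last one being closed. The classes $\Sigma(s,L)$ and $\Sigma$ become the Hölder class $\mathcal H$ on $[0,N]$ with constant $L$, and its subset $\mathcal H^Q$ of functions bounded by $QN^s$. Put
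$$\lambda=\frac n{2\sigma^2N^{2s+1}},\qquad\text{so that}\quad\operatorname{Var}\xi_i=\frac n{2\lambda N},\qquad\frac{\log N}\lambda\to\frac{2\sigma^2}{2s+1}.\tag{3.1}$$
Let $\|\varphi\|_j^2=\int_{B_j}\varphi(v)^2\mu(v/N)\,dv$ and $U_j=(\zeta_j/\lambda)^{1/2}$. For $u\in\mathbb R_+^N$, set
$$\Omega(u)=\sup\{\|\varphi\|_{\mathcal N}:\varphi\in\mathcal H,\ \|\varphi\|_j\le u_j\text{ for all }j\},\qquad V=\mathbb E\,\Omega(U)=N^sW_n.$$

### 3.1. Main idea

Suppose that two functions fit the data with residuals of sizes $u_j$ and $u'_j$ in cell $j$. Their half-difference then has seminorm at most about $\Omega((u+u')/2)$. We would like to accept all residual profiles with $\Omega(u)\le V+o(1)$, but this set is not convex. We therefore cover its complement by explicit events of small total probability, and exclude each of them by a chi-square constraint. These constraints are convex.

### 3.2. A seminorm for the noise

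Let $\eta=\lambda^{-1/4}$ and $D=\lceil\lambda^{1/4}\rceil$. Divide each cell into $D$ equal subcells. For $y\in\mathbb R^n$, put
$$|y|_j^2=\frac Nn\sum_{G}n_G\,\bar y_G^{\,2}.$$
The sum is over the subcells $G$ of $B_j$ containing $n_G\ge1$ design points, and $\bar y_G$ is the mean of the corresponding $y_i$. A function $\varphi$ is identified here with the vector $(\varphi(X_i))_i$. Given $X$, the variables $2\lambda|\xi|_j^2$ are independent chi-squares with at most $D$ degrees of freedom. Define
$$\widehat\Omega(u)=\sup\{\|\varphi\|_{\mathcal N}:\varphi\in\mathcal H^Q,\ |\varphi|_j\le u_j\text{ for all }j\},$$
and let $\widehat m$ be the smallest median of $\widehat\Omega(U)$, the design being fixed.

Let $J=\lceil\log(2N)/(\eta\lambda)\rceil$ and $\mathcal X=\{1,\dots,N\}\times\{1,\dots,J\}$. For $A\subset\mathcal X$, let $h_j(A)$ be the largest $h\ge0$ such that $(j,1),\dots,(j,h)\in A$. Put $u_j(A)=(\eta h_j(A))^{1/2}$. The family
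$$\mathcal F=\{A\subset\mathcal X:\widehat\Omega(u(A))>\widehat m\}$$
is increasing.

Suppose that each point of $\mathcal X$ is put in $A$ independently with probability $p=e^{-\eta\lambda}$. Then $(h_j(A))_j$ has the law of $(\lfloor U_j^2/\eta\rfloor\wedge J)_j$, so $\mathbb P\{A\in\mathcal F\}\le1/2$. Let $p_0=p/(K_0\log_2|\mathcal X|)$, with $K_0$ as in section A.2. The Park–Pham theorem gives a collection of sets $S$ with $\sum_Sp_0^{|S|}\le1/2$, such that every $A\in\mathcal F$ contains one of them.

We add to this collection the $N$ columns $\{j\}\times\{1,\dots,J\}$, and call the result $\mathcal S$. Its members are nonempty. Since $Np^J\le1/2$,
$$\sum_{S\in\mathcal S}p_0^{|S|}\le1.\tag{3.2}$$
Writing $\bar S$ for the projection of $S$ on the first coordinate, we define a seminorm on $\mathbb R^n$ by
$$\|y\|_*^2=\max_{S\in\mathcal S}\frac{\sum_{j\in\bar S}|y|_j^2}{(1+3\eta)\,\eta\,|S|}.$$

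### 3.3. The estimator

Set
$$\widehat H=\sup\{\|\varphi\|_{\mathcal N}:\varphi\in\mathcal H^Q,\ \|\varphi\|_*\le1\}.$$
We now follow the proof of Smolyak's lemma; see Micchelli and Rivlin (1977). For $\nu\in\mathcal N$, the function
$$y\mapsto\sup\{\nu(g):g\in\mathcal H^Q,\ \|y-g\|_*\le1\}$$
is concave, finite near $0$, and at most $\widehat H$ at $0$. Let $a_\nu\in\mathbb R^n$ be its supergradient of least norm at $0$, and define
$$\widehat T_\nu=\langle a_\nu,Y\rangle.$$
By construction, $\nu(g)-\langle a_\nu,y\rangle\le\widehat H$ whenever $g\in\mathcal H^Q$ and $\|y-g\|_*\le1$. Taking $(g,y)=\pm(f,Y)/(1\vee\|\xi\|_*)$ gives
$$\mathcal E(\widehat T,f)\le\widehat H\,(1\vee\|\xi\|_*)\qquad\text{for all }f\in\mathcal H^Q.\tag{3.3}$$

## 4. Proof of theorem 1 and proposition 1

Constants never depend on $n$ or $\mathcal N$. A scalar added to a vector is added to each coordinate. By (3.1), $\max_jU_j$ is bounded in $L^2$, and we can fix $M_0$ such that $\mathbb P\{\max_jU_j\le M_0\}\to1$.

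### 4.1. Preparatory results

The following lemmas are proved in section 4.3.

**Lemma 1** (local bounds). *For $\varphi\in\mathcal H$ and $0\le l\le k$,*
$$\sup_{B_j}|\varphi^{(l)}|\le C(1+\|\varphi\|_j),\qquad\sup_{B_j}|\varphi|\le C(\|\varphi\|_j+\|\varphi\|_j^{2\tau}).$$

**Lemma 2** (blocks). *Given $M,\delta>0$, there are constants $R,\ell_0,C_1\ge1$ and, for each $n$, partitions $\mathcal P_1,\dots,\mathcal P_R$ of $[0,N]$ into blocks of at most $\ell_0$ consecutive cells. Each block $I$ carries a convex symmetric set $\mathcal Q_I\subset\mathcal H$ of functions which are bounded by $C_1$ and vanish outside $I$. These objects have the following properties.*

1. *The $\mathcal Q_I$ are compact in sup norm. Up to translation, only finitely many of them occur as $n$ and $I$ vary.*
2. *If $g_I\in\mathcal Q_I$ for all $I\in\mathcal P_r$, then $\sum_Ig_I\in\mathcal H$.*
3. *Let $\varphi\in\mathcal H$ with $\max_j\|\varphi\|_j\le M$, and let $\nu$ have total variation at most $1$. Then there are $r$ and $g_I\in\mathcal Q_I$, $I\in\mathcal P_r$, such that $|g_I|\le|\varphi|$ and $|\nu(\varphi-\sum_Ig_I)|\le\delta$.*

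**Lemma 3** (continuity). *Given $M,\delta>0$, there is $\delta'>0$ such that $\Omega(u+\delta')\le\Omega(u)+\delta$ for all $u\in[0,M]^N$.*

**Lemma 4** (concentration). *We have $V=O(1)$, and $\Omega(U)-V\to0$ in probability.*

Let $\mathcal A_n$ be the event that $|n_G/\mathbb En_G-1|\le\eta$ for every subcell $G$.

**Lemma 5** (design). *We have $\mathbb P(\mathcal A_n^c)=O(n^{-b})$ for every $b$. On $\mathcal A_n$, uniformly in $j$ and $\varphi\in\mathcal H$, both $|\varphi|_j$ and $(\frac Nn\sum_{X_i\in B_j}\varphi(X_i)^2)^{1/2}$ are within $o(1)(1+\|\varphi\|_j)$ of $\|\varphi\|_j$. Moreover, for each $M$, uniformly on $\mathcal A_n$,*
$$\sup_{u\in[0,M]^N}|\widehat\Omega(u)-\Omega(u)|=o(1).$$

### 4.2. Proofs of the main results

*Step 1: the noise.* Let $x\ge1$ and let $n$ be large. We have $\mathbb E\,e^{(1-\eta)\chi_D^2/2}=\eta^{-D/2}$, $(1-\eta)(1+3\eta)\ge1+\eta$ and $\eta^2\lambda=\sqrt\lambda$. Since $|\bar S|\le|S|$, Markov's inequality gives
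$$\mathbb P\Big\{\sum_{j\in\bar S}|\xi|_j^2>x^2(1+3\eta)\eta|S|\ \Big|\ X\Big\}\le\Big(p\,\eta^{-D/2}e^{-x^2\sqrt\lambda}\Big)^{|S|}.$$
The factor $\eta^{-D/2}p/p_0$ is $e^{o(\sqrt\lambda)}$, so the right side is at most $p_0^{|S|}e^{-x^2\sqrt\lambda/2}$. By (3.2),
$$\mathbb P\{\|\xi\|_*>x\mid X\}\le e^{-x^2\sqrt\lambda/2}\qquad(x\ge1).\tag{4.1}$$
This holds for every design once $n\ge n_0(s,\sigma)$.

*Step 2: the half-width.* Let $\varphi\in\mathcal H^Q$ satisfy $\|\varphi\|_*\le1$, and put
$$A=\{(j,l)\in\mathcal X:(1+3\eta)\eta l<|\varphi|_j^2\}.$$
Suppose that $A$ contains some $S\in\mathcal S$. For each $j\in\bar S$, $|\varphi|_j^2$ then exceeds $(1+3\eta)\eta$ times the number of points of $S$ in column $j$. Summing over $j$ gives $\|\varphi\|_*>1$, a contradiction.

Hence $A\notin\mathcal F$, and $A$ contains no full column. This means that
$$\widehat\Omega(u(A))\le\widehat m,\qquad|\varphi|_j^2\le(1+3\eta)\big(u_j(A)^2+\eta\big).$$
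Since $u_j(A)^2\le\eta J=O(1)$, lemmas 3 and 5 give, on $\mathcal A_n$,
$$\|\varphi\|_{\mathcal N}\le\widehat\Omega(u(A)+o(1))\le\widehat m+o(1).$$
Lemmas 4 and 5 give $\widehat m=V+o(1)$. Therefore
$$\widehat H\le V+o(1)\quad\text{uniformly on }\mathcal A_n.\tag{4.2}$$

*Step 3: conclusion.* We always have $\widehat H\le QN^s$. So (4.2) and lemma 5 give $\mathbb E(\widehat H-V)_+^b\to0$. The coverage bound follows from (3.3) and from (4.1) with $x=1$, because $\lambda\sim\log n/(2\sigma^2)$. This proves proposition 1.

By (4.1), $\mathbb E[(\|\xi\|_*-1)_+^b\mid X]\to0$ uniformly in $X$. Theorem 1 now follows from (3.3) and $V=O(1)$. ∎

### 4.3. Proof of lemmas 1 to 5

*Proof of lemma 1.* On a subinterval of $B_j$ of length $x\le1$, compare $\varphi$ with its Taylor polynomial. The equivalence of norms on polynomials of degree at most $k$ gives
$$|\varphi^{(l)}|\le Cx^{-l}\big(x^s+x^{-1/2}\|\varphi\|_j\big)$$
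on this subinterval. Take $x=1$, and then $x=1\wedge\|\varphi\|_j^{2/(2s+1)}$. ∎

*Proof of lemma 2.* Fix a smooth function $\chi:\mathbb R_+\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For integers $\ell\ge1$ and $R\ge2$, and for $1\le r\le R$, put
$$Z_r=4\ell(r+R\mathbb Z),\qquad\chi_r(v)=\chi(\operatorname{dist}(v,Z_r)/\ell).$$
The blocks of $\mathcal P_r$ consist of the cells lying between two consecutive points of $Z_r$, so $\ell_0=4\ell R$. Let $\mathcal Q_I$ be the set of $g\in\mathcal H$ which vanish outside $I$ and within distance $\ell$ of $Z_r$, and which satisfy $\|g\|_\infty\vee\|g^{(k)}\|_\infty\le C_1$. Property 1 follows from the Arzelà–Ascoli theorem and the fact that all endpoints are integers.

Let $\varphi$ be as in property 3. By lemma 1, its derivatives up to order $k$ are bounded by a constant. The function $\chi_r\mathbf 1_I$ is smooth on $[0,N]$, and its derivative of order $l$ is $O(\ell^{-l})$. Thus $\chi_r\mathbf 1_I\varphi$ and its $k$-th derivative are bounded by a constant $C_1$ independent of $\ell$ and $R$.

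Expand this derivative by Leibniz's formula. The term $\chi_r\mathbf 1_I\varphi^{(k)}$ has Hölder constant at most $L+C\ell^{-(s-k)}$. The other terms have sup norm and Lipschitz constant $O(1/\ell)$. Hence, for $\ell$ large,
$$g_I=(1-1/R)\,\chi_r\mathbf 1_I\varphi\in\mathcal Q_I.$$
The sets $\{\chi_r\ne1\}$ are disjoint, so one of them has $|\nu|$-measure at most $1/R$. For this $r$, we have $|\nu(\varphi-\sum g_I)|\le2\|\varphi\|_\infty/R$. This gives property 3 if we first choose $R$ large and then $\ell$ large.

For property 2, consider an increment of $\sum g_I^{(k)}$ between two points. If only one block contributes, the Hölder condition is inherited from that block. Otherwise the points are at least $2\ell$ apart, and the increment is at most $2C_1\le L(2\ell)^{s-k}$ for $\ell$ large. ∎

*Proof of lemma 3.* Apply lemma 2 with $M+1$ and $\delta/2$. By properties 2 and 3, it suffices to find $\delta'\le1$ with the following property. If $g\in\mathcal Q_I$ and $\|g\|_j\le u_j+\delta'$ for all $j$, then some $g'\in\mathcal Q_I$ satisfies $\|g'\|_j\le u_j$ for all $j$ and $\|g-g'\|_\infty\le\delta/2$.

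Suppose that this fails along a sequence $\delta'_l\to0$, with functions $g_l$ and vectors $u^l$. By property 1, we may translate and pass to a subsequence so that $I$ and $\mathcal Q_I$ are fixed, $g_l\to g$ uniformly, and $u_j^l\to u_j$ for the cells of $I$. The weights in the norms $\|\cdot\|_j$ may depend on $l$, but they stay in $[q,1/q]$.

If $u_j=0$, then $g$ vanishes on $B_j$. If $u_j>0$, then $\|g\|_j\le(1+o(1))u_j^l$. So for a small fixed $x>0$, the function $g'=(1-x)g$ has the required properties for all large $l$. This is a contradiction. ∎

*Proof of lemma 4.* Lemma 1 gives $\Omega(U)\le C(1+\max_jU_j)$, so $\Omega(U)$ is bounded in $L^2$.

Fix an integer $K$. The maximum of $K$ independent copies of $\zeta_j$ is stochastically smaller than $\zeta_j+\log K$. Since $\Omega$ is nondecreasing, lemma 3 gives, uniformly in $t$,
$$\mathbb P\{\Omega(U)\le t-\delta\}\le\mathbb P\big\{\Omega\big(U+\sqrt{\log K/\lambda}\big)\le t\big\}+o(1)\le\mathbb P\{\Omega(U)\le t\}^K+o(1).$$
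Let $m_n$ be a median of $\Omega(U)$. Taking $t=m_n-\delta$ and $t=m_n+\delta$ yields
$$\mathbb P\{\Omega(U)\le m_n-2\delta\}\le2^{-K}+o(1),\qquad\mathbb P\{\Omega(U)\le m_n+\delta\}\ge2^{-1/K}-o(1).$$
As $K$ is arbitrary, $\Omega(U)-m_n\to0$ in probability. The $L^2$ bound then gives $V-m_n\to0$. ∎

*Proof of lemma 5.* The first claim follows from Chernoff's bound, since $\mathbb En_G\ge qn/(ND)$ grows like a power of $n$.

By lemma 1, the oscillation of $\varphi$ on a subcell of $B_j$ is at most $CD^{-(s\wedge1)}(1+\|\varphi\|_j)$. On $\mathcal A_n$, replacing $\varphi$ on each subcell by one of its values changes the three seminorms by at most a constant times this amount. For the resulting step function, their squares agree up to a factor $1\pm\eta$. This proves the second claim, which implies $\widehat\Omega(u)\le\Omega(u+o(1))$ on $[0,M]^N$.

Conversely, fix $\delta'>0$ and suppose that $\|\varphi\|_j\le(u_j-\delta')_+$ for all $j$. For $n$ large, $\varphi\in\mathcal H^Q$ by lemma 1. Also $|\varphi|_j\le u_j$: this follows from the second claim if $u_j>\delta'$, and otherwise $\varphi$ vanishes on $B_j$. Thus $\widehat\Omega(u)\ge\Omega((u-\delta')_+)$, and lemma 3 concludes the proof. ∎

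## 5. Proof of theorem 2

In (1.1), the function $\varphi$ is chosen after seeing all the budgets. A prior has to commit to one shape in each block. We show that drawing the shapes at random from a finite list costs nothing asymptotically.

### 5.1. Preparatory results

We may assume that $\mathcal N=-\mathcal N$. Fix $\delta\in(0,1)$ and apply lemma 2 with $M=M_0$. Write $\|g\|_I^2=\sum_{B_j\subset I}\|g\|_j^2$.

By lemma 1, $\|g\|_I$ is bounded away from $0$ over the functions $g\in\mathcal Q_I$ with $\|g\|_\infty>\delta$. Multiply these functions by $1-\delta/(2C_1)$, and take a sufficiently fine symmetric net $\mathcal D_I$ in the resulting set. By property 1 of lemma 2, the sets $\mathcal D_I\subset\mathcal Q_I$ can be taken of bounded cardinality. For some constant $c_0>0$, they satisfy:

- **(a)** $\|g'\|_I^2\ge c_0$ for every $g'\in\mathcal D_I$;
- **(b)** every $g\in\mathcal Q_I$ with $\|g\|_\infty>\delta$ is within $\delta$, in sup norm, of some $g'\in\mathcal D_I$ with $\|g'\|_I^2+c_0\le\|g\|_I^2$.

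**Lemma 6.** *For each $n$, there are a partition $\mathcal P_r$ and independent random sets $O_I\subset\mathcal D_I$, $I\in\mathcal P_r$, such that, uniformly in $I$ and $g\in\mathcal D_I$,*
$$\mathbb P\{g\in O_I\}\le\exp\big(-\lambda(\|g\|_I^2+c_0-o(1))\big),$$
*and such that*
$$Z'=\sup_{\nu\in\mathcal N}\sum_I\max_{g\in O_I\cup\{0\}}\nu(g)$$
*satisfies $\mathbb P\{Z'\ge V-3\delta\}\to1$.*

*Proof.* Consider the event that there exist $g_I\in\mathcal Q_I$, $I\in\mathcal P_r$, with $\|g_I\|_j\le U_j$ for all $j$ and $\|\sum g_I\|_{\mathcal N}\ge V-2\delta$. By lemmas 2 and 4, the union of these events over $r$ has probability tending to $1$. For large $n$, fix an $r$ for which the event has probability at least $1/(2R)$.

Take $\lceil\lambda\rceil$ independent copies of $U$. Put $g\in\mathcal D_I$ in $O_I$ if at least one copy satisfies
$$\sum_{B_j\subset I}U_j^2\ge\|g\|_I^2+c_0.$$
The first claim is the tail bound for a sum of at most $\ell_0$ exponential variables.

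With probability tending to $1$, the event above occurs for one of the copies. Replace each $g_I$ by $0$ if $\|g_I\|_\infty\le\delta$, and otherwise by the function given in (b), which belongs to $O_I$. This changes the sum by at most $\delta$ in sup norm, so $Z'\ge V-3\delta$. ∎

**Lemma 7** (comparison). *Let $\Delta_I\in\mathcal D_I\cup\{0\}$ be independent random functions such that $\mathbb P\{\Delta_I\ne0\}\le\pi$ and $\mathbb P\{\Delta_I=g\}\ge\mathbb P\{g\in O_I\}$ for all $g\in\mathcal D_I$. Put $Z=\|\sum_I\Delta_I\|_{\mathcal N}$. If $b>0$ and*
$$(1-\pi)e^{-b\delta}+\pi e^{bC_1}\le1,\tag{5.1}$$
*then $\mathbb E\,e^{-b(Z+\delta)}\le\mathbb E\,e^{-bZ'}$.*

*Proof.* Only the bounded finite-dimensional vectors $(\nu(g),|\nu|(I))_{I,\,g\in\mathcal D_I}$ matter. Passing to the closure of this set of vectors, we may assume that the suprema are attained. Take the $\Delta_I$ independent of the $O_I$.

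In the definition of $Z'$, replace the terms $\max_{g\in O_I\cup\{0\}}\nu(g)$ by $\nu(\Delta_I)+\delta|\nu|(I)$, one block at a time. The final supremum is at most $Z+\delta$. So it suffices to show that no replacement decreases the expectation of $F$ applied to the supremum, where $F(x)=1-e^{-bx}$.

Consider the replacement in block $I$, and condition on the other blocks. Let $x_\nu$ be the sum of their terms. Subtracting a constant does not affect the comparison, so we assume that $\max_\nu x_\nu=x_{\nu_0}=0$. Put
$$y=|\nu_0|(I)\in[0,1],\qquad G(g)=\max_\nu\,(x_\nu+\nu(g))\ge-C_1y.$$
Before the replacement, the supremum is $\max_{g\in O_I\cup\{0\}}G(g)$. The expectation is therefore at most
$$\sum_{g\in\mathcal D_I}\mathbb P\{\Delta_I=g\}\,F(G(g))_+.\tag{5.2}$$
After the replacement, the supremum is at least $\delta y$ if $\Delta_I=0$, and at least $G(g)$ if $\Delta_I=g$. We also have $F(G(g))\ge F(G(g))_++F(-C_1y)$. The new expectation is therefore at least (5.2) plus
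$$(1-\pi)F(\delta y)+\pi F(-C_1y).$$
This function of $y$ is concave, vanishes at $0$, and is nonnegative at $1$ by (5.1). Hence it is nonnegative on $[0,1]$. ∎

### 5.2. Proof of theorem 2

Use the partition of lemma 6. Draw the $f_I$ independently and uniformly in $\mathcal D_I$, with $f_I=0$ if $\mathcal D_I$ is empty. By lemma 2, $f=\sum_If_I$ belongs to $\mathcal H^Q$ for $n$ large. We work under this prior, conditionally on a design in $\mathcal A_n$. All bounds are uniform over such designs.

Let $f'$ be an independent draw from the conditional law of $f$ given $Y$ and the unordered pairs $\{f_I,-f_I\}$. The blocks involve disjoint sets of observations. So the functions $\Delta_I=(f_I-f'_I)/2\in\mathcal D_I\cup\{0\}$ are independent.

For $g\in\mathcal D_I$, let $p_\pm$ be the densities of the observations in $I$ under $\pm g$. Then
$$\mathbb P\{\Delta_I=g\}=\frac1{|\mathcal D_I|}\int\frac{p_+p_-}{p_++p_-}.$$
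The integrand lies between $\frac12(p_+\wedge p_-)$ and $p_+\wedge p_-$. Moreover $\int p_+\wedge p_-=2\,\mathbb P\{N(0,1)>z\}$, where by lemma 5
$$z^2=\frac{2\lambda N}n\sum_ig(X_i)^2=2\lambda\big(\|g\|_I^2+o(1)\big).$$
Consequently,
$$\mathbb P\{\Delta_I=g\}=\exp\big(-\lambda(\|g\|_I^2+o(1))\big).$$
By (a) and lemma 6, the hypotheses of lemma 7 hold with $\pi=e^{-c_0\lambda/2}$, for each fixed $b$ and $n$ large.

Put $t=V-5\delta$. Since $Z'\ge0$ and $V=O(1)$, lemmas 6 and 7 give
$$\mathbb P\{Z<t\}\le e^{b(t+\delta)}\,\mathbb E\,e^{-bZ'}\le e^{-b\delta}+o(1).$$
As $b$ is arbitrary, $\mathbb P\{Z<t\}\to0$.

Let $T$ be any estimator. If $\mathcal E(T,f)<t$ and $\mathcal E(T,f')<t$, then $Z=\|f-f'\|_{\mathcal N}/2<t$. The functions $f$ and $f'$ are conditionally independent with the same law, so Jensen's inequality gives
$$\mathbb P\{\mathcal E(T,f)<t\}^2\le\mathbb P\{Z<t\}\to0,$$
uniformly in $T$. Since $\mathbb P(\mathcal A_n)\to1$ and $\delta$ is arbitrary, the theorem follows. ∎

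## 6. Proof of theorem 3 and proposition 2

By (1.2) and lemma 4, it suffices to find the limit in probability of $\Omega(U)$. We say that a function $\varphi$ *fits* if $\|\varphi\|_j\le U_j$ for all $j$.

### 6.1. Preparatory results

**Lemma 8.** *Let $\mu$ be positive and continuous, and let $0<\delta<1/2$. There are constants $\ell_1,\delta'>0$ such that the following holds for $n$ large.*

1. *Put $\gamma(v)=\sum_{j:|j-v|\le\ell_1}\zeta_j/\log N$. If $\max_jU_j\le M_0$ and $\varphi\in\mathcal H$ fits, then*
$$|\varphi(v)|\le P\big(\gamma(v)/\mu(v/N)\big)^\tau+\delta\qquad(\ell_1\le v\le N-\ell_1).$$
2. *For $\gamma,x\in[0,1]$, there is a bump $\phi_{\gamma,x}\in\Sigma(s,L;\mathbb R)$ with*
$$\phi_{\gamma,x}(0)=P\big((1-2\delta)\gamma/\mu(x)\big)^\tau.$$
*Its support and its $k$-th derivative are bounded uniformly in $\gamma$ and $x$. If $|v/N-x|\le\delta'$, then $\phi_{\gamma,x}(\cdot-v)$ fits with probability at least $N^{-(1-\delta)\gamma}$.*

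*Proof.* For the first part, apply lemma 2 with $M_0$, $\delta/2$ and the Dirac mass at $v$, and put $\ell_1=\ell_0+1$. For the block $I$ containing $v$, the function $g_I$ extends by zero to an element of $\Sigma(s,L;\mathbb R)$. Since $\mu$ is uniformly continuous,
$$\int g_I^2\le(1+o(1))\frac{\gamma(v)\log N}{\lambda\,\mu(v/N)}.$$
Now use (A.1) and (3.1), noting that $\gamma(v)$ is bounded when $\max_jU_j\le M_0$.

For the second part, take the extremal function in (A.1) with squared $L^2$ norm
$$\frac{(1-2\delta)\gamma}{\mu(x)}\cdot\frac{2\sigma^2}{2s+1}.$$
A given function $g$ fits with probability exactly $\exp(-\lambda\sum_j\|g\|_j^2)$. The claim follows from (3.1) and the uniform continuity of $\mu$. ∎

As in the proof of lemma 2, a signed sum of these bumps belongs to $\mathcal H$ when their centres are separated by a large enough constant.

### 6.2. Proof of theorem 3

The function $\bar\rho=\rho_n/\psi_n$ is positive, continuous and independent of $n$. We take for $\mathcal N$ the functionals
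$$\varphi\mapsto\bar\rho(\theta)^{-1}\sum_ac_a\varphi(Nt_a(\theta)),\qquad\theta\in\Theta_n,$$
whose total variations are bounded. We must show that $\Omega(U)\to(1-\varepsilon)^\tau P$. Put $N'=N\operatorname{diam}\Theta_n=N^{1-\varepsilon+o(1)}$.

*Upper bound.* Let $A\ne\emptyset$. As $\theta$ ranges over $\Theta_n$, the vector $(Nt_a(\theta))_{a\in A}$ meets $O(N'^{\operatorname{rk}(A)})$ unit cubes. So $\log N\sum_{a\in A}\gamma(Nt_a(\theta))$ ranges over $O(N'^{\operatorname{rk}(A)})$ random variables. Each of them is a sum of a bounded number of distinct $\zeta_j$. By a union bound, with probability tending to $1$,
$$\sum_{a\in A}\gamma(Nt_a(\theta))\le(1-\varepsilon)\operatorname{rk}(A)+\delta\qquad\text{for all }A\text{ and }\theta.$$
The vector with coordinates $(\gamma(Nt_a(\theta))-\delta)_+$ then belongs to $(1-\varepsilon)\Gamma$. The first part of lemma 8 gives $\Omega(U)\le(1-\varepsilon)^\tau P+O(\delta^\tau)$.

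*Lower bound.* After shrinking $\Theta_n$ without changing $\varepsilon$, we may assume that it is a ball whose radius tends to $0$. Let $\theta_n$ be its centre, and let $\gamma^*\in\Gamma$ attain the maximum defining $\rho_n(\theta_n)$. Let $\phi_a$ be the bump with parameters $(1-\varepsilon)\gamma_a^*$ and $t_a(\theta_n)$.

For $\theta\in\Theta_n\cap N^{-1}\mathbb Z^d$, let $F_\theta$ be the event that all the functions $\phi_a(\cdot-Nt_a(\theta))$ fit. Given two such points $\theta,\theta'$, let $A$ be the set of indices $a$ for which the two translates of $\phi_a$ meet a common cell. For $n$ large, bumps with different indices never meet a common cell. By independence and the second part of lemma 8,
$$\frac{\mathbb P(F_\theta\cap F_{\theta'})}{\mathbb P(F_\theta)\,\mathbb P(F_{\theta'})}\le N^{(1-\delta)(1-\varepsilon)\sum_{a\in A}\gamma_a^*}\le N^{(1-\delta)(1-\varepsilon)\operatorname{rk}(A)}.$$
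For $a\in A$ we have $|t_a(\theta)-t_a(\theta')|=O(1/N)$. So the proportion of pairs with a given $A$ is $O(N'^{-\operatorname{rk}(A)})$.

The average of the variables $\mathbf 1_{F_\theta}/\mathbb P(F_\theta)$ therefore has mean $1$ and variance at most
$$C\sum_{A\ne\emptyset}N^{-\delta(1-\varepsilon)\operatorname{rk}(A)+o(1)}\to0.$$
Thus some $F_\theta$ occurs with probability tending to $1$. For such a $\theta$, the function $\sum_a\operatorname{sign}(c_a)\phi_a(\cdot-Nt_a(\theta))$ belongs to $\mathcal H$ and fits. Hence
$$\Omega(U)\ge\big((1-2\delta)(1-\varepsilon)\big)^\tau P\,\bar\rho(\theta_n)/\bar\rho(\theta).$$
The last ratio tends to $1$. Letting $\delta\to0$ completes the proof. ∎

### 6.3. Proof of proposition 2

Norms are taken with respect to $dv/N$. Put $P_*=P(\min\mu)^{-\tau}$, and note that $N^{-x/p_n}\to e^{-x/\beta}$.

*Upper bound.* We have $\mathbb P\{\gamma(v)\ge x\}\le N^{-x+o(1)}$. With probability tending to $1$, the following three statements therefore hold.

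- By a union bound, $\gamma(v)\le1+\delta$ for all $v$.
- By Markov's inequality, for each multiple $x\le1+\delta$ of $\delta$, the set $\{v:\gamma(v)\ge x\}$ has normalised measure at most $N^{\delta-x}$.
- By lemma 1, every $\varphi\in\mathcal H$ which fits is bounded by $\delta$ within distance $\ell_1$ of the endpoints, since only a bounded number of cells is involved.

The first part of lemma 8 then gives
$$\Omega(U)\le P_*\max_{0\le x\le1+\delta}(x+\delta)^\tau e^{(\delta-x)/\beta}+\delta+o(1).$$

*Lower bound.* Fix $\gamma\in(0,1]$ and a minimiser $x$ of $\mu$. Place at least $cN$ translates of $\phi_{\gamma,x}$ inside $[0,N]$, with centres $v$ separated by a large constant and satisfying $|v/N-x|\le\delta'$. They fit independently, so with probability tending to $1$ at least $N^{1-\gamma}$ of them fit. Each exceeds $(1-\delta)\phi_{\gamma,x}(0)$ on an interval of fixed length. Summing those which fit gives
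$$\Omega(U)\ge(1-\delta)(1-2\delta)^\tau P_*\,\gamma^\tau e^{-\gamma/\beta}-o(1).$$
Let $\delta\to0$ and optimise over $\gamma$. ∎

## Appendix A. Known facts on optimal recovery and thresholds

### A.1. Optimal recovery

Let $\Sigma(s,L;\mathbb R)$ be the Hölder class on the line. The function $\varphi_s$ maximises $\varphi(0)$ over $\varphi\in\Sigma(s,1;\mathbb R)$ with $\|\varphi\|_2\le1$. It exists and has compact support (Leonov, 1997, 1999). By scaling (Donoho, 1994a),
$$\max\{\varphi(0):\varphi\in\Sigma(s,L;\mathbb R),\ \|\varphi\|_2\le u\}=\varphi_s(0)L^{1/(2s+1)}u^{2\tau},\tag{A.1}$$
and the maximum is attained by a rescaled copy of $\varphi_s$. These facts are used only in section 6.

### A.2. Thresholds

Theorem 1.1 of Park and Pham (2024) implies the following, for a universal constant $K_0\ge1$. Let $\mathcal X$ be a finite set with $|\mathcal X|\ge2$, and let $\mathcal F$ be an increasing family of subsets of $\mathcal X$. Suppose that the random set containing each point independently with probability $p$ belongs to $\mathcal F$ with probability at most $1/2$. Then there is a collection $\mathcal S$ of subsets of $\mathcal X$ such that every member of $\mathcal F$ contains a member of $\mathcal S$, and
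$$\sum_{S\in\mathcal S}\Big(\frac p{K_0\log_2|\mathcal X|}\Big)^{|S|}\le\frac12.$$
If $\mathcal F$ is empty, one takes $\mathcal S$ empty.
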